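# Calibrated jitter: learning a scalar parameter with a fixed number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flury and Shephard (2009) suggest adjusting a jittered particle cloud so that it keeps the mean and variance it had before resampling. We ask what happens when this is done exactly, by rescaling or by reweighting, and a fixed number $n\ge5$ of particles is run on an unending stream of data. We treat a scalar static parameter, i.i.d. observations with a smooth, strongly log-concave likelihood, and Gaussian jitter scaled by the cloud's standard deviation. The filter is then always strongly consistent. Its speed is decided by one model-free number $\kappa$, the stationary mean square skewness of the cloud. If $\kappa<2$ it is root-$t$ consistent with an explicit limit law, whose variance for $\kappa<1$ is $1/\{(1-\kappa)(1+\kappa/2)\}$ times the efficient one. If $\kappa>2$ its error is $t^{-2/(2+\kappa)+o(1)}$. For the rescaled filter, Flury and Shephard's bandwidth rate gives $\kappa\sim0.79\,n^{-1/3}$, while for large $n$ a small enough bandwidth gives $\kappa>2$.

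Keywords: Empirical likelihood, jittering, particle degeneracy, squared Bessel process, static parameter

## 1 Introduction

Jittering has been used against particle degeneracy since Gordon, Salmond, and Smith (1993). West (1993) and Liu and West (2001) added shrinkage, which offsets the variance that jitter adds. Flury and Shephard (2009) combined shrinkage with a bandwidth of order $n^{-1/3}$. In their Section 3.4 they also sketched a second correction: reweight the jittered particles so that they reproduce the mean and variance of the unjittered ones. They thought this might help with multimodality, and left it unexplored.

There is another difference between the two corrections. Shrinkage preserves two moments on average, while reweighting preserves them exactly. We ask what exactness does in the long run, when $n$ is fixed and the number of observations $t$ grows.

For a scalar static parameter, i.i.d. data and a smooth, strongly log-concave likelihood, it stops the filter from freezing. However, some Monte Carlo error remains, because a finite cloud is skewed and Bayes theorem turns skewness into noise in the variance. This noise never becomes negligible. Depending on its size, the filter converges at rate $t^{-1/2}$ with finite asymptotic variance, at that rate with infinite asymptotic variance, or at a slower polynomial rate. We locate both thresholds and find the limit law in the first two regimes.

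Exact moment matching is familiar in data assimilation; see Lei and Bickel (2011), Tödter and Ahrens (2015) and Acevedo, de Wiljes, and Reich (2017). We know of no long-run theory for it with a fixed ensemble. Carmier, Kyrgyzov, and Cournède (2017) study jittered filters for a static Gaussian mean as $t\to\infty$, but neglect the Monte Carlo error. Chen, Gerber, Andrieu, and Douc (2024) prove consistency under vanishing artificial dynamics, with particle errors bounded by $C_t/\sqrt n$ for an uncontrolled $C_t$.

The closest fixed-$n$ result we know is that of Gerber and Heine (2018). Their algorithm attains the almost sure rate $t^{-1/2}(\log t)^{(1+\epsilon)/2}$ for vector parameters and multimodal likelihoods, but is not designed to approximate the posterior. Our models are narrower. Within them we obtain the exact rate, the limit law and the efficiency, and for the rescaled filter an approximation to the posterior that survives as $t\to\infty$.

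Our proofs use the Poisson equation method of stochastic approximation (Benveniste, Métivier, and Priouret (1990)) and genealogical arguments going back to Kingman (1982).

Section 2 defines the schemes and the number $\kappa$. Section 3 gives the main results and Section 4 evaluates them in two examples. Section 5 discusses their scope and Section 6 concludes. All proofs are in the Appendix.

## 2 Calibrated jittering

### 2.1 Two schemes

Let $y_1,y_2,\dots$ be i.i.d. from $f(\cdot|\alpha_*)$, and write $\ell(y,\alpha)=\log f(y|\alpha)$. Primes denote derivatives in $\alpha$.

**Assumption 1** *For each $\alpha\in\mathbb R$, $f(\cdot|\alpha)$ is a positive density. The function $\ell(y,\cdot)$ is three times continuously differentiable, and there are constants with $-c_1\le\ell''\le-c_0<0$ and $|\ell'''|\le c_1$ everywhere.*

This covers the Gaussian mean, which is Flury and Shephard's running example. Let $J$ be the Fisher information at $\alpha_*$ and $\widehat\alpha_t$ the maximum likelihood estimator.

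Fix $n\ge5$ and start from $n$ equally weighted draws from a prior density. At time $t$ the cloud $(\alpha^{(i)},w^{(i)})$ receives normalised weights $W^{(i)}\propto w^{(i)}f(y_t|\alpha^{(i)})$. Let $m_t$ and $V_t=s_t^2$ be its mean and variance under these weights.

The bandwidth is $h=\sqrt\delta\,s_t$. Here $\delta$ is either a constant in $(0,1]$ or is given by Flury and Shephard's rule
$$\delta=\min\left(1,\;1.59^2\,\mathrm{ESS}^{-2/3}\right),\qquad \mathrm{ESS}^{-1}=\sum_i (W^{(i)})^2. \tag{1}$$
We use the standard deviation $s_t$ where they use a scaled interquartile range.

Draw ancestors $a_1,\dots,a_n$ i.i.d. from $W$, and $\epsilon_1,\dots,\epsilon_n$ i.i.d. $N(0,1)$. The next cloud is formed in one of two ways.

**Exact shrinkage.** Put $x_i=m_t+\beta(\alpha^{(a_i)}-m_t)+h\epsilon_i$, where $\beta=\sqrt{1-\delta}$. Shift and rescale the $x_i$ so that their sample mean is $m_t$ and their sample variance, with divisor $n$, is $V_t$. Give them equal weights.

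**Reweighting.** Put $x_i=\alpha^{(a_i)}+h\epsilon_i$. Choose weights to maximise the empirical, entropy or Euclidean likelihood (Owen (2001)), subject to the weighted mean being $m_t$ and the weighted variance being $V_t$. If there is no solution, or some weight is below $1/(2n)$, draw again.

To see why exactness could matter, suppose the likelihood is flat and omit the final rescaling from the first scheme. Then $\mathrm E[V_{t+1}|V_t]=(1-1/n)V_t$, so the cloud collapses geometrically at every bandwidth. With the rescaling, $V_{t+1}=V_t$.

### 2.2 The shape of the cloud

Write the new particles as $m_t+s_tz_i$, with weights $w_i$. We call $\zeta=(z,w)$ the *shape*. Its skewness is $\gamma(\zeta)=\sum_i w_iz_i^3$.

Both schemes are affine equivariant. Hence, once the next observation has changed $w$ into $W$, the next shape has a law $K(z,W;\cdot)$ that depends on nothing else. Let $P(\zeta,\cdot)=K(z,w;\cdot)$ be the transition under a flat likelihood.

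**Proposition 1** *Both schemes have the following properties.*

*(i) There are $c>0$ and a probability $\nu$ with $P(\zeta,\cdot)\ge c\,\nu$ for all $\zeta$.*

*(ii) $\|K(z,W;\cdot)-P(\zeta,\cdot)\|_{TV}\le C\|W-w\|_1$.*

*(iii) Under $K(z,W;\cdot)$, any two new coordinates have a law that is absolutely continuous on $\mathbb R^2$, uniformly in $(z,W)$.*

*The chain $P$ has a unique stationary law $\pi$, with $\pi(\gamma)=0$ and*
$$\kappa:=\pi(\gamma^2)\in(0,\infty).$$

**Proof.** Given in the Appendix.

The number $\kappa$ depends on $n$, the bandwidth and the scheme, but not on the model. It can be found by simulation before any data arrive.

## 3 Learning with a fixed number of particles

### 3.1 Rates and limit laws

An observation with score $g$ multiplies the variance by roughly $1+s_tg\gamma-JV_t$. The last term is the usual gain in information. The middle term is Monte Carlo noise, with variance about $\kappa JV_t$. The two therefore act on the same time scale, however small the cloud becomes.

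To describe the outcome, let $B$ and $S$ be independent Brownian motions and define
$$d\tau_r=(1+\kappa)\,dr+\sqrt{\kappa\tau_r}\,dB_r,\quad\tau_0=0,\qquad \rho(r)=\frac1{\tau_r}\exp\left(-\int_r^1\frac{dv}{\tau_v}\right).$$
Thus $4\tau/\kappa$ is a squared Bessel process of dimension $4+4/\kappa$, and $\tau_1\sim\frac\kappa4\chi^2_{4+4/\kappa}$. The function $\rho$ is a random probability density on $(0,1)$.

**Proposition 2** *Let Assumption 1 hold. Fix $n\ge5$, either scheme and either bandwidth rule. Then, almost surely, $m_t\to\alpha_*$ and $V_t=t^{-1+o(1)}$. Moreover:*

*(a) If $\kappa<2$, then as $t\to\infty$*
$$\left(JtV_t,\ \sqrt{Jt}\,(m_t-\alpha_*),\ \sqrt{Jt}\,(m_t-\widehat\alpha_t)\right)\xrightarrow{L}\left(\frac1{\tau_1},\ \int_0^1\rho\,dS,\ \int_0^1(\rho-1)\,dS\right).$$
*If $\kappa<1$, the last two limits have variances*
$$\frac1{(1-\kappa)(1+\kappa/2)}\qquad\text{and}\qquad\frac{\kappa(1+\kappa)}{(1-\kappa)(2+\kappa)}. \tag{2}$$
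*If $1\le\kappa<2$, both variances are infinite.*

*(b) If $\kappa<2$, consider the empirical distribution of $\sqrt{1-\kappa/2}\,(m_r-\alpha_*)/s_r$ over $r\le t$, with weights proportional to $V_r$. Almost surely it converges weakly to Student's distribution with $4/\kappa-2$ degrees of freedom.*

*(c) If $\kappa>2$, then almost surely*
$$|m_t-\alpha_*|=t^{-2/(2+\kappa)+o(1)},$$
*so that $|m_t-\alpha_*|/s_t\to\infty$. If $\kappa\le2$, then almost surely $|m_t-\alpha_*|\le t^{-1/2+o(1)}$.*

**Proof.** Given in the Appendix.

Part (a) says that the filter behaves like a weighted likelihood estimator which gives observation $\lfloor rt\rfloor$ the random weight $\rho(r)$. Part (b) gives the long-run weighted coverage of the intervals $m_t\pm x s_t$.

The threshold at 2 also has a simple explanation. The proof shows that $J\sum_{r\le t}V_r\sim(1+\kappa/2)^{-1}\log t$. So the filter acts like a Robbins–Monro recursion with gain $(1+\kappa/2)^{-1}/t$, and such recursions lose the root-$t$ rate when the constant falls below $1/2$ (Chung (1954)).

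### 3.2 The role of the bandwidth

We now compute $\kappa$ for exact shrinkage. Under a flat likelihood, rule (1) is the constant $\delta=1.59^2n^{-2/3}$, so it is enough to consider constant $\delta$.

**Proposition 3** *For exact shrinkage, $\kappa=\kappa(n,\delta)$ is continuous in $\delta\in(0,1]$.*

*(a) Fix $\varepsilon>0$. As $n\to\infty$, uniformly over $n^{-1+\varepsilon}\le\delta\le1/2$,*
$$\kappa=\frac{6+o(1)}{n\{1-(1-\delta)^3\}}.$$

*(b) $\lim_{n\to\infty}\liminf_{\delta\downarrow0}\kappa(n,\delta)=\infty$.*

**Proof.** Given in the Appendix.

Hence, for every large $n$, each of the three regimes occurs at some bandwidth. Flury and Shephard's rate lies well inside the best one.

**Corollary 1** *Let Assumption 1 hold and use exact shrinkage with rule (1). As $n\to\infty$, $\kappa\sim2n^{-1/3}/1.59^2$, and the limit law of $\sqrt{Jt}\,(m_t-\alpha_*)$ has variance*
$$1+\{1.59^{-2}+o(1)\}\,n^{-1/3}.$$
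*Suppose also that the prior density is continuous and positive at $\alpha_*$. If $F_{n,t}$ is the distribution function of the cloud formed at time $t$, then*
$$\lim_{n\to\infty}\limsup_{t\to\infty}\ \mathrm E\sup_\alpha\left|F_{n,t}(\alpha)-F(\alpha|y_1,\dots,y_t)\right|=0 .$$

**Proof.** Given in the Appendix.

## 4 Illustrations

The numbers below are evaluations of the formulae, not simulations.

**Example 1** Flury and Shephard measure inefficiency by the mean square error in the posterior standard deviation, relative to $n$ i.i.d. posterior draws. For the Gaussian mean with $n=5{,}000$, they find that it grows with $t$ and reaches about 800 at $t=500$ without jitter.

For exact shrinkage with rule (1), the corresponding quantity under the $t\to\infty$ limit law is
$$2n\,\mathrm E(\tau_1^{-1/2}-1)^2\sim n\kappa/4\sim0.20\,n^{2/3}.$$
This leading term is about 58 at $n=5{,}000$. Similarly, by (2), the limiting error in the posterior mean matches that of about $2.5\,n^{1/3}$ exact posterior draws.

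**Example 2** With $\delta=1$, exact shrinkage draws a fresh standardised Gaussian sample at each step. This is a scalar version of the randomly rotated filter of Tödter and Ahrens (2015). Fisher (1930) gives $\kappa=6(n-2)/\{(n+1)(n+3)\}$, so Proposition 2 is fully explicit.

| $n$ | $\kappa$ | asymptotic variance relative to $\widehat\alpha_t$ | degrees of freedom |
|---|---|---|---|
| 5 | 0.375 | 1.35 | 8.7 |
| 20 | 0.224 | 1.16 | 15.9 |
| 100 | 0.057 | 1.03 | 68.8 |

## 5 Further remarks

### 5.1 Models that are not log-concave

Concavity is used only to prove consistency. Suppose instead that $\ell''$ and $\ell'''$ are bounded and $J>0$. Then parts (b) and (c) of Proposition 2 hold almost surely on the event that $(m_t,V_t)\to(\alpha_*,0)$, with the same proof.

### 5.2 What is not covered

We do not treat vector parameters, latent dynamic states or the interquartile scale. Proposition 2 applies to reweighting, but we have not computed $\kappa$ for that scheme. The variances in (2) are those of the limit laws, and we do not claim convergence of moments. Corollary 1 lets $t$ grow before $n$, so it is not a bound uniform in both.

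## 6 Conclusion

For the scalar log-concave models studied here, preserving two moments exactly lets a fixed set of jittered particles go on learning indefinitely. What remains of the Monte Carlo error is summarised by the mean square skewness of the cloud. This number fixes the rate, the limit law and the long-run coverage. For the rescaled filter, Flury and Shephard's bandwidth rate makes the loss of efficiency of order $n^{-1/3}$.

## A Appendix

In A.1–A.5, $n$ is fixed and constants may depend on $n$, the scheme and the model. By equivariance we take $\alpha_*=0$ and $J=1$. A superscript $+$ marks the value after one more step, and $\Delta$ marks the increment. Put $M=\sqrt{2n}$. Then $|z_i|\le M$, and so
$$|\Delta m|\le Ms,\qquad s^+\le Ms. \tag{3}$$

### A.1 Proof of Proposition 1

Let $\tilde z$ be $z$ restandardised under $W$. In standardised units the jittered particles are i.i.d. from $\sum_jW_jN(\beta\tilde z_j,\delta)$, with $\beta=1$ under reweighting. Now $\delta$ is bounded below, and $\sum_jW_j1(|\tilde z_j|>x)\le x^{-2}$. So their joint density is bounded above, and is bounded below by a fixed positive continuous function.

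Near $W=w$, the quantities $\tilde z$, $\delta$ and $\beta$ are Lipschitz in $W$. For $\beta$ under rule (1), this uses $1.59^2n^{-2/3}<1$ when $n\ge5$. The joint law is therefore Lipschitz in total variation near $W=w$, and (ii) is trivial elsewhere.

Exact shrinkage applies a fixed map to this sample. Reweighting first conditions it on a fixed acceptance set. That set is bounded. By the implicit function theorem, it contains a neighbourhood of every vector with distinct entries, sample mean 0 and sample variance 1. Its probability is thus bounded below. This gives (i) and (ii) for both schemes, and (iii) for reweighting.

For exact shrinkage, outside an event of probability $n/x^2$ all ancestors have $|\tilde z_j|\le x$. The joint density is then at most $C_x$ times that of $N(0,2I)$. Standardising maps this Gaussian law to the uniform law on a sphere of dimension $n-2\ge3$, whose bivariate marginals have densities. This gives (iii).

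By (i), $P$ is uniformly ergodic. It commutes with $z\mapsto-z$, so $\pi(\gamma)=0$. The measure $\nu$ just constructed charges skewed shapes, so $\kappa>0$. □

### A.2 The effect of one observation

Let $g_*=\ell'(y,0)$. Since $\mathrm E\exp\{\ell(y,a)-\ell(y,0)\}=1$, Assumption 1 gives
$$e^{c_0a^2/2}\le \mathrm E\,e^{ag_*}\le e^{c_1a^2/2},\qquad a\in\mathbb R. \tag{4}$$
Thus $g_*$ is centred, sub-Gaussian and unbounded above. Expanding the same identity at $a=0$ gives $\mathrm Eg_*^2=-\mathrm E\ell''(y,0)=1$.

Write
$$\xi=-\log V,\qquad Z=m/s,\qquad\omega=|m|+s,\qquad\langle Z\rangle=(1+Z^2)^{1/2}.$$
With $D=\partial_\xi+\frac12Z\partial_Z$, define
$$\mathcal L=-Z\partial_Z+\tfrac12\partial_Z^2+\left(1+\tfrac\kappa2\right)D+\tfrac\kappa2D^2 .$$

**Lemma 1** *Let $\bar F=e^{b\xi}\langle Z\rangle^q$ for real $b$ and $q$. Suppose $F(\xi,Z)$ satisfies $|\partial_\xi^j\partial_Z^kF|\le C\bar F\langle Z\rangle^{-k}$ for $1\le j+k\le3$. Then there is a function $\tilde F(\xi,Z,\zeta)$ such that, on each region where $\omega$ is bounded,*
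$$|\tilde F-F|\le Cs\omega\bar F,\qquad \mathrm E\Delta\tilde F=V\{\mathcal LF+O(\omega\bar F)\},\qquad \mathrm E(\Delta\tilde F)^2\le CV\bar F^2 .$$
*Expectations are conditional on the current cloud.*

**Proof.** Put $g=\ell'(y,m)$, $\mu=\Delta m/s$ and $\lambda=\Delta\xi$. The log-likelihood varies over the cloud by at most $Cs(1+|g|)$. Hence
$$|\mu|+|\lambda|+\|W-w\|_1\le Cs(1+|g|). \tag{5}$$

The weights are tilted by $\exp\{sgz_i+\frac12V\ell''z_i^2+O(s^3)\}$, where $\ell''=\ell''(y,m)$. Expanding the first two tilted moments gives
$$\mu=sg+\tfrac12V(g^2+\ell'')\gamma+O\{s^3(1+|g|)^3\},$$
$$\lambda=-sg\gamma+Vg^2\left(1+\tfrac12\gamma^2\right)-\tfrac12V(g^2+\ell'')\left(\sum_i w_iz_i^4-1\right)+O\{s^3(1+|g|)^3\}.$$
When $s(1+|g|)$ is small these are Taylor expansions. Otherwise they follow from (5).

Let $\psi(m)=\mathrm Eg$. This function is Lipschitz, with $\psi(m)=-m+O(m^2)$. Also $\mathrm Eg^2=1+O(|m|)$ and $\mathrm E(g^2+\ell'')=O(|m|)$. So, up to errors $O(V\omega)$,
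$$\mathrm E\mu=s\psi,\quad \mathrm E\lambda=-s\psi\gamma+V\left(1+\tfrac12\gamma^2\right),\quad \mathrm E\mu^2=V,\quad \mathrm E\lambda^2=V\gamma^2,\quad \mathrm E\mu\lambda=-V\gamma. \tag{6}$$

Now $F^+=F(\xi+\lambda,(Z+\mu)e^{\lambda/2})$. Since $|\mu|\le M$, its derivatives in $(\mu,\lambda)$ of orders one to three are bounded by $C\bar Fe^{C|\lambda|}$. By (4) and (5), the third-order remainder has mean $O(s^3\bar F)$. Also $s\psi F_Z=-VZF_Z+O(V\omega\bar F)$. Inserting (6) gives
$$\mathrm E\Delta F=V\mathcal LF+d_1\gamma+d_2(\gamma^2-\kappa)+O(V\omega\bar F),$$
where
$$d_1=-s\psi\,DF-V\partial_ZDF,\qquad d_2=\tfrac12V(DF+D^2F).$$
Both coefficients are $O(s\omega\bar F)$. By (5), both satisfy $\mathrm E|\Delta d_j|\le CV\omega\bar F$.

By Proposition 1(i) there are bounded functions $\phi_1,\phi_2$ with $\phi_1-P\phi_1=\gamma$ and $\phi_2-P\phi_2=\gamma^2-\kappa$. Set $\tilde F=F+d_1\phi_1(\zeta)+d_2\phi_2(\zeta)$. Then
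$$\mathrm E\Delta(d_j\phi_j)=d_j(P\phi_j-\phi_j)+d_j\,\mathrm E[(K-P)\phi_j]+\mathrm E[\phi_j(\zeta^+)\Delta d_j].$$
The first terms cancel $d_1\gamma+d_2(\gamma^2-\kappa)$. The others are $O(V\omega\bar F)$, by Proposition 1(ii) and (5). The second-moment bound also follows from (5). □

We record one consequence. Let $u_t=\sum_{r<t}V_r$. Then
$$u_t\to\infty\quad\text{a.s. on the event that $m_t$ is bounded and $s_t\to0$.} \tag{7}$$
Otherwise Lemma 1 with $F=\xi$ would give $\tilde\xi$ summable drifts and conditional variances. Then $\xi_t$ would have a finite limit, which contradicts $s_t\to0$.

### A.3 Proof of Proposition 2: consistency

Let $\mathcal C$ be the event that $(m_t,s_t)\to(0,0)$. In this subsection the Markov state is the cloud just after weighting, before the new shape is drawn.

*Step 1: for each $R\ge1$ there is $\varepsilon>0$ such that $\Pr(\mathcal C)\ge1/2$ from any state with $|m|\le R$ and $s\le\varepsilon$.*

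Work on $|m|\le2R$. For $F=s$ we have $\mathcal LF\le-F/2$, so Lemma 1 gives $\mathrm E\Delta\tilde s\le s^3(-\frac12+C\omega)$. By (6) and $m\psi(m)\le-c_0m^2$,
$$\mathrm E\Delta(m^2)\le-2c_0Vm^2+Cs^3. \tag{8}$$
Put $\Psi=\tilde s\,e^{Am^2}$. Both $\Delta\tilde s$ and $\Delta m$ have conditional $L^2$ norm $O(s^2)$. So for small $s$,
$$\mathrm E\Delta\Psi\le e^{Am^2}s^3\left(-\tfrac12+C|m|-c_0Am^2+C_As\right),$$
where $C$ does not depend on $A$. Choose $A$ large and then $\varepsilon_1$ small. Then $\mathrm E\Delta\Psi\le-s^3/4$ until the exit time $\theta$ from $\{|m|\le2R,\ s\le\varepsilon_1\}$. By (3), we may also arrange that $\Psi\ge s/2$ up to and including $\theta$.

Initially $\Psi\le C\varepsilon$. So the probability of exit through $s$ is at most $C\varepsilon/\varepsilon_1$, and $\mathrm E\sum_{t<\theta}s_t^3\le C\varepsilon$. By (8), the probability of exit through $m$ is at most $(R^2+C\varepsilon)/(4R^2)$. Hence $\Pr(\theta=\infty)\ge1/2$ for small $\varepsilon$.

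On that event $s_t\to0$. By (8) and the almost-supermartingale theorem of Robbins and Siegmund (1971), $m_t^2$ converges and $\sum V_tm_t^2<\infty$. Then (7) forces $m_t\to0$.

*Step 2: almost surely $\liminf_t\omega_t<\infty$.*

Call a step *monotone* if $|m|\ge2Ms$ and $|g_*|\le c_0|m|/4$. In such a step the log-likelihood increases towards 0 over the whole cloud, with slope at least $c_0|m|/4$. Hence $m\Delta m\le0$. In any other step $|m|\le2Ms+4|g_*|/c_0$. By (3), therefore, $\mathrm E\Delta(m^2)\le C_1V$ whenever $s\ge1$, for some $C_1\ge1$.

Next we show that $\mathrm EV^+\le V/2$ for all large $s$, uniformly over states. Fix $y$ and $\Lambda>0$. The function $x\mapsto\ell(y,m+sx)$ has second derivative at most $-c_0s^2$. It therefore lies in any given interval of length $2\Lambda$ only on a set of measure $O(\sqrt\Lambda/s)$.

By Proposition 1(iii), with probability tending uniformly to one as $s\to\infty$, all the particles' log-likelihoods differ by more than $\Lambda$. One particle then has weight at least $1-2ne^{-\Lambda}$, and $V^+\le Ce^{-\Lambda}V$. Since $V^+\le M^2V$ always, the claim follows.

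Thus $U=m^2+2C_1V$ satisfies $\mathrm E\Delta U\le0$ whenever $s\ge s_0$, for some $s_0\ge1$.

Now let $s\le s_0$ and let $|m|$ be large. In a monotone step, $W$ and $w$ are stochastically ordered. Monotone coupling then gives $\Delta V\le2Ms|\Delta m|$. Comparison with an exponential tilt of unit slope gives $|\Delta m|\ge e^{-2Ms_0}V$. Hence
$$\Delta U\le-\{2|m|-(1+4C_1)Ms\}|\Delta m|\le-e^{-2Ms_0}|m|V.$$
In any other step $|m|\le4|g_*|/c_0$, so $|\Delta m|\le CV(1+|g_*|)$ and $\Delta U\le CV(1+g_*^2)$. Therefore $\mathrm E\Delta U\le0$ once $|m|$ is large enough.

So $U$ is a non-negative supermartingale outside a bounded set. Either that set is visited infinitely often, or $U_t$ converges.

*Step 3: conclusion.* Start from a state with $\omega\le R$, and take $\varepsilon$ from Step 1 with radius $(M+1)R$. If $s\le\varepsilon$, Step 1 applies at once.

Otherwise, by Proposition 1(iii), with probability at least $1/2$ the new $z_i$ are separated by a fixed positive distance. By (4), with a fixed positive probability, $g_*$ is then so large that nearly all the weight goes to the rightmost particle and $s^+\le\varepsilon$. Also $|m^+|\le(M+1)R$.

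Hence $\Pr(\mathcal C)$ is bounded below on $\{\omega\le R\}$, for every $R$. Step 2 and Lévy's zero–one law give $\Pr(\mathcal C)=1$. □

### A.4 Proof of Proposition 2: almost sure rates and parts (b) and (c)

Let $F$ satisfy Lemma 1 with $\bar F=1$. The martingale part of $\tilde F$ has bracket $O(u_t)$, while $u_t\to\infty$ and $\omega_t\to0$. Hence, almost surely,
$$F(\xi_t,Z_t)=\sum_{r<t}V_r\,\mathcal LF(\xi_r,Z_r)+o(u_t). \tag{9}$$

Taking $F=\xi$ gives $\xi_t\sim(1+\kappa/2)u_t$. Since $t=\sum_{r<t}(u_{r+1}-u_r)e^{\xi_r}+O(1)$ and $u_{r+1}-u_r\to0$, it follows that
$$\log t\sim(1+\kappa/2)u_t\sim\xi_t. \tag{10}$$
Thus $V_t=t^{-1+o(1)}$.

Put $Y=\kappa Z^2/4$. On functions of $Z$ alone,
$$\mathcal L=-\left(\tfrac12-\tfrac{3\kappa}8\right)Z\partial_Z+\tfrac12(1+Y)\partial_Z^2 .$$
For $G=\frac12\log(1+Y)$ this gives
$$\mathcal LG=\frac{\kappa/8+Y(\kappa-2)/4}{1+Y}.$$

If $\kappa>2$, then $\mathcal LG$ is bounded below by a positive constant. By (9), $|Z_t|\to\infty$. Applying (9) again gives $\log|Z_t|\sim(\kappa-2)u_t/4$. Therefore $\log|m_t|=\log|Z_t|-\xi_t/2\sim-u_t$. With (10), this is the first claim in (c).

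If $\kappa\le2$, then for any $\varepsilon>0$ we have $\mathcal LG\le\varepsilon$ outside a bounded interval. Apply (9) between time $t$ and the last visit to that interval, or the initial time if there was none. This gives $G(Z_t)\le\varepsilon u_t+o(u_t)$. Hence $G(Z_t)=o(u_t)$, which completes (c).

For (b), let $p\propto(1+Y)^{1/2-2/\kappa}$. This is a probability density when $\kappa<2$, and it is the stationary density of a Pearson diffusion (Wong (1964)). Under it, $\sqrt{1-\kappa/2}\,Z$ is Student with $4/\kappa-2$ degrees of freedom. For $\varphi\in C_c^\infty$, define $F(Z)$ by
$$\partial_ZF=\frac2{(1+Y)p}\int_{-\infty}^Z\{\varphi-p(\varphi)\}\,p .$$
Then $\mathcal LF=\varphi-p(\varphi)$, and $\partial_Z^kF=O(\langle Z\rangle^{-k})$ for $k=1,2,3$. In particular $F=O(1+G)$, so $F(Z_t)=o(u_t)$. By (9),
$$u_t^{-1}\sum_{r<t}V_r\varphi(Z_r)\to p(\varphi).$$
A countable dense family of $\varphi$ gives (b). □

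### A.5 Proof of Proposition 2(a)

*Tightness.* Fix a small $\omega_0$, and let $\theta$ be the first time $t\ge t_0$ at which $\omega_t>\omega_0$. By consistency, $\Pr(\theta=\infty)\to1$ as $t_0\to\infty$. Write $\mathrm E_0X_t$ for the mean of $X_t1(\theta>t)$, conditional on the past at $t_0$.

We apply Lemma 1 to three positive functions. For each, $F/2\le\tilde F\le2F$ from $t_0$ up to and including $\theta$, provided $\theta>t_0$.

- For $F=1/V$ we have $\mathcal LF=(1+\kappa)F$. The drift is bounded, so $\mathrm E_0V_t^{-1}=O(t)$.

- For $F=V$ we have $\mathcal LF=-F$, so $\mathrm E\Delta\tilde V\le-\tilde V^2/2$. By Jensen's inequality, $\bar v_t=\mathrm E_0\tilde V_t$ satisfies $\bar v_{t+1}\le\bar v_t-\bar v_t^2/2$. Hence $\mathrm E_0V_t=O(1/t)$.

- For $F=V^{-b}\langle Z\rangle^q$, as $|Z|\to\infty$,
$$\mathcal LF/F\to-q+(1+\kappa/2)(b+q/2)+\tfrac\kappa2(b+q/2)^2 .$$
Since $\kappa<2$, this limit is negative for a small $q>0$ and a still smaller $b\in(0,1)$. For small $\omega_0$ we then have $\mathrm E\Delta\tilde F\le CV^{1-b}$. The previous bound and Jensen's inequality give $\mathrm E_0F_t=O(t^b)$.

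It follows that $tV_t$, $1/(tV_t)$ and $Z_t$ are tight.

*Diffusion limit.* For $r\in(0,1]$ put
$$\tau^N_r=\frac1{NV_{\lfloor Nr\rfloor}},\qquad Z^N_r=Z_{\lfloor Nr\rfloor},\qquad S^N_r=N^{-1/2}\sum_{t\le Nr}\ell'(y_t,0).$$
While $(\log\tau^N,Z^N,S^N)$ stays in a compact set, $s$ and $\omega$ are of order $N^{-1/2}$. By (4) and (5), the largest jump tends to zero in probability.

Repeat the proof of Lemma 1 for a smooth, compactly supported $F(\log\tau,Z,S)$. We have $\mathrm Eg_*\mu=s+O(s\omega)$ and $\mathrm Eg_*\lambda=-s\gamma+O(s\omega)$. So the only new terms are
$$\frac1{2N}F_{SS}+\frac s{\sqrt N}\left(F_{SZ}-\gamma\,DF_S\right).$$
Absorb the last of these into $d_1\gamma$. This yields $\tilde F=F+O(1/N)$ with
$$N\,\mathrm E\Delta\tilde F=\tau^{-1}\mathcal LF+\tfrac12F_{SS}+\tau^{-1/2}F_{SZ}+O(N^{-1/2}).$$
In terms of $e=Z/\sqrt\tau$, which is the rescaled error $\sqrt N\,m$, the right side is the generator of
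$$d\tau=(1+\kappa)\,dr+\sqrt{\kappa\tau}\,dB,\qquad de=\tau^{-1}(dS-e\,dr), \tag{11}$$
with $B$ and $S$ independent Brownian motions.

This system is well posed and does not explode, because a squared Bessel process of dimension above 2 does not hit zero. The perturbed test function criterion (Ethier and Kurtz (1986, Section 4.8)) now applies. If the rescaled state converges in law at a time $r_0>0$, then the process converges on $[r_0,1]$ to the solution of (11).

*Identification.* By tightness and a diagonal argument, every subsequence has a further subsequence that converges to a solution of (11) on $(0,1]$. In this limit $S_r\sim N(0,r)$, and $\tau_r/r$ and $\sqrt r\,e_r$ are tight over $r$. Hence $\tau$ starts from zero and is independent of $S$. Solving (11),
$$e_1=e_r\exp\left(-\int_r^1\frac{dv}{\tau_v}\right)+\int_r^1\rho\,dS .$$

The process $x\mapsto e^x\tau_{e^{-x}}$ is stationary and ergodic, and $\mathrm E\tau_1^{-1}=(1+\kappa/2)^{-1}$. So the exponential is $r^{2/(2+\kappa)+o(1)}$ as $r\downarrow0$. In particular $\int_0^1\rho=1$. Since $\kappa<2$, the first term tends to zero in probability, and $e_1=\int_0^1\rho\,dS$.

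Finally $\sqrt N\,\widehat\alpha_N=S_1^N+o_p(1)$. This proves the joint limit.

*Variances.* The variance of $e_1$ is $\mathrm E\int_0^1\rho^2$. By scaling and the substitution $x=1/r$,
$$\mathrm E\int_0^1\rho^2=\mathrm E\left[\tau_1^{-2}\int_1^\infty e^{-2u(x)}\,dx\right],\qquad u(x)=\int_1^x\frac{dv}{\tau_v}.$$
Change time to $u$, as in Lamperti (1972). Then $dx=\tau\,du$ and
$$\tau=\tau_1\exp\{(1+\kappa/2)u+\sqrt\kappa\,\tilde B_u\},$$
where $\tilde B$ is a Brownian motion independent of $\tau_1$. Therefore
$$\mathrm E\int_0^1\rho^2=\mathrm E[\tau_1^{-1}]\int_0^\infty e^{(\kappa-1)u}\,du .$$
This is the first expression in (2) if $\kappa<1$, and is infinite otherwise. The second follows from $\int(\rho-1)^2=\int\rho^2-1$. □

### A.6 Proof of Proposition 3(a)

Rescaling does not alter shapes. So $P$ is the shape chain of
$$x_{t+1,i}=\bar x_t+\beta(x_{t,a_{t,i}}-\bar x_t)+\sqrt\delta\,s_t\epsilon_{t,i},$$
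where the ancestors $a_{t,i}$ are i.i.d. uniform and $s_t^2$ is the sample variance. Start from any cloud with $\bar x_0=0$ and $s_0=1$. Then $\mathrm Es_t^2\le1$.

Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly in the start. The symbol $\tilde O$ hides powers of $\log n$.

*Step 1: under $\pi$, $\max_i|z_i|\le C\log n$ outside a negligible event.*

Put $L=\lceil\delta^{-1}\log^2n\rceil$ and $Q=L\log^2n$. Then $Q\le n^{1-\varepsilon/2}$ for large $n$.

The number $X_k$ of descendants of one particle after $k$ steps satisfies $\mathrm Ee^{aX_{k+1}}\le\mathrm Ee^{(e^a-1)X_k}$. Iterating from $a=1/(2L)$ gives $\mathrm Ee^{X_k/(2L)}\le e$ for $k\le L$. So, outside a negligible event, no family formed during the first $L$ steps is larger than $Q$. Condition on ancestor indices with this property.

We use the following fact. Let $\mathcal M$ be a martingale with conditionally Gaussian increments. Outside a negligible event,
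$$|\mathcal M_k|\le(\log n)\left(\langle\mathcal M\rangle_k+e^{-n}\right)^{1/2}\quad\text{for all $k$ with }\langle\mathcal M\rangle_k\le e^n. \tag{12}$$
To see this, apply the exponential martingale inequality on each of $O(n)$ dyadic ranges of the bracket.

Fix $1\le t\le L$. Up to a constant vector,
$$x_t=\beta^tx^\circ+\sum_{r<t}b_r\eta_r,\qquad b_r=\beta^{t-1-r}\sqrt\delta\,s_r .$$
Here $x^\circ_i$ is the initial position of particle $i$'s ancestor, and $\eta_{r,i}$ is the jitter it inherited from step $r$. The $b_r$ are predictable. The $\eta_r$ are independent Gaussian vectors, whose covariance matrices have unit diagonal and norm at most $Q$.

Let $\Pi$ be the centring projection. Gaussian concentration gives $\|\Pi\eta_r\|^2/n=1+o(1)$ for all $r$ and $t$, outside a negligible event. Define
$$v_t=\sum_{r<t}b_r^2,\qquad N_k=\frac1n\Big\|\Pi\Big(\beta^tx^\circ+\sum_{r<k}b_r\eta_r\Big)\Big\|^2,$$
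so that $N_t=s_t^2$. Expanding the square,
$$N_k=N_0+\{1+o(1)\}\sum_{r<k}b_r^2+\mathcal M_k,\qquad\langle\mathcal M\rangle_t\le\frac{4Q}n\,v_t\max_kN_k ,$$
where $\mathcal M$ has conditionally Gaussian increments.

The cut-offs in (12) are harmless. Indeed $v_t\ge\beta^{2L}\delta\ge e^{-C\log^2n}$, while $v_t$ and $N_k$ have unconditional means at most $n+1$. Thus $\max_k|\mathcal M_k|=o(v_t+\max_kN_k)$. This gives first $\max_kN_k\le2(N_0+v_t)$, and then
$$s_t^2\ge v_t/2,\qquad1\le t\le L .$$

Now $v_1=\delta$ and $v_{t+1}=\beta^2v_t+\delta s_t^2\ge(1-\delta/2)v_t$. Hence $v_L\ge\delta(1-\delta/2)^L$, which is much larger than $n\beta^{2L}$. As $|x_i^\circ|\le\sqrt n$, the term $\beta^Lx^\circ$ has entries $o(\sqrt{v_L})$.

By (12), each entry of $\sum_{r<L}b_r\eta_r$ is at most $2\sqrt{v_L}\log n$ in absolute value. Since $s_L^2\ge v_L/2$, the shape at time $L$ has $\max_i|z_i|\le C\log n$. Starting from $\pi$ proves the claim.

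*Step 2: stationary moments.* Let $\mathrm{He}_k$ be the Hermite polynomials and $H_k=n^{-1}\sum_i\mathrm{He}_k(z_i)$. Then $H_1=H_2=0$ and $H_3=\gamma$.

Given $z$, the variables $X_i=\beta z_{a_i}+\sqrt\delta\,\epsilon_i$ are i.i.d., with $\mathrm E[\mathrm{He}_k(X)|z]=\beta^kH_k$. The new value $H_k^+$ is a smooth function of their sample moments near the means of those moments. On the event of Step 1, each moment of $X$ is $\tilde O(1)$. Off that event, and off the region where Taylor's theorem applies, all quantities have polynomially bounded moments and the probability is negligible. Hence, in stationarity,
$$H_k^+=\beta^kH_k+\frac1n\sum_iI_k(X_i)+R_k,\qquad\|R_k\|_2=\tilde O(1/n).$$
Here $I_k$ is the influence polynomial, which is centred given $z$ and has $\mathrm EI_k^2=\tilde O(1)$. Squaring and using stationarity,
$$(1-\beta^{2k})\,\mathrm EH_k^2=n^{-1}\mathrm EI_k^2+\tilde O\left(n^{-1}\|H_k\|_2+n^{-3/2}\right). \tag{13}$$
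Since $\|H_k\|_2=\tilde O(1)$ and $1-\beta^{2k}\ge\delta$, it follows that for each fixed $k$
$$\mathrm EH_k^2=\tilde O\{1/(n\delta)\}=\tilde O(n^{-\varepsilon}). \tag{14}$$

For skewness, $I_3=\mathrm{He}_3-\frac32\beta^3\gamma\,\mathrm{He}_2-\beta^3\gamma$. Also $\mathrm{He}_3^2=\mathrm{He}_6+9\mathrm{He}_4+18\mathrm{He}_2+6$. By (14), $\mathrm EI_3^2\to6$. Then (13) gives $(1-\beta^6)\kappa=\{6+o(1)\}/n$. □

### A.7 Proof of Proposition 3: continuity and part (b)

Fix $n$. With probability $n^{1-n}$ all ancestors coincide, and the new shape is then uniform on the sphere. So $P$ is ergodic uniformly in $\delta$, and from any start
$$\Big|\kappa-\frac1k\sum_{t<k}\mathrm E\gamma_t^2\Big|\le\frac{C_n}k. \tag{15}$$
Each term in the sum is continuous in $\delta\in(0,1]$, so $\kappa$ is too.

*The limit $\delta\downarrow0$.* Start from distinct positions, and use the same random numbers for every $\delta$. Divide time into epochs. An epoch ends when all particles descend from a single one of its founders, the particles present at its start.

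Suppose the shape at the start of an epoch converges, as $\delta\downarrow0$, to one with distinct entries. Normalise its variance to 1. Before the epoch ends, the cloud converges to the one produced by resampling alone, whose standard deviations $s_r^0$ are positive.

At the end of the epoch, the centred cloud divided by $\sqrt\delta$ converges to $\Pi\sum_rs_r^0\eta_r$. This has distinct entries almost surely, because the last jitters are independent. By induction, the description holds for every epoch.

When exactly two founders have descendants, in proportions $p$ and $1-p$, the limiting squared skewness is $\{p(1-p)\}^{-1}-4$. Let $\mathcal R$ be the sum of this quantity over such times in an epoch, and let $\sigma$ be the epoch's length. The pairs $(\mathcal R,\sigma)$ are i.i.d. across epochs. So (15) and the renewal–reward theorem give
$$\liminf_{\delta\downarrow0}\kappa\ge\mathrm E\mathcal R/\mathrm E\sigma. \tag{16}$$

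*The genealogy.* For each $t$, the partition of the particles by founder has the law of the backward ancestral partition after $t$ steps. From $i\ge2$ blocks, the expected number after one backward step is
$$n\{1-(1-1/n)^i\}\le i-\frac{i(i-1)}{3n}.$$
By Jensen's inequality, the reciprocal of the number of blocks rises in mean by at least $1/(6n)$ per step. Hence $\mathrm E\sigma\le6n$.

A two-block partition survives for $n$ steps on average. So
$$\mathrm E\mathcal R=n\,\mathrm E\left[\frac1p+\frac1{1-p}-4\,;\ \text{a two-block partition occurs}\right],$$
where $p$ is now the share of a randomly chosen one of the last two blocks.

Fix $j\ge3$. A step from $i$ blocks to at most $\min(i,j+1)-2$ blocks has probability $O(n^{-2})$. Since $\mathrm E\sigma\le6n$, with probability $1-O(1/n)$ the process visits $j$ blocks and then merges one uniformly chosen pair at a time.

In that case the chosen final block is the union of a uniformly random subset of the $j$ blocks. The size $i$ of this subset is uniform on $\{1,\dots,j-1\}$ (Kingman (1982)). Thus $\mathrm E[p|i]=i/j$, whatever the sizes of the $j$ blocks. By Jensen's inequality,
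$$\mathrm E\left[\frac1p+\frac1{1-p}\right]\ge\frac{2j}{j-1}\sum_{i<j}\frac1i\ge2\log j .$$
By (16), $\liminf_n\liminf_{\delta\downarrow0}\kappa\ge(2\log j-4)/6$. Letting $j\to\infty$ proves (b). □

### A.8 Proof of Corollary 1

The first claims follow from Proposition 3(a) with $\delta=1.59^2n^{-2/3}$, together with (2).

For the last, the Bernstein–von Mises theorem lets us replace the posterior by $N(\widehat\alpha_t,1/(Jt))$ as $t\to\infty$. The Kolmogorov distance from this law to the cloud is at most the sum of two terms.

The first is its distance to $N(m_t,V_t)$. By Proposition 2(a), this converges in law as $t\to\infty$. The limit tends to zero in probability as $n\to\infty$, because $\kappa\to0$ makes $\tau_1\to1$ and sends the second variance in (2) to zero.

The second is the distance from the shape $\zeta_t$ to $N(0,1)$. For fixed $n$, consistency and (5) give $\mathrm E\|W-w\|_1\to0$. By Proposition 1(i) and (ii), the law of $\zeta_t$ then converges to $\pi$ in total variation. Under $\pi$, (14) and the method of moments show that this distance tends to zero in probability as $n\to\infty$.

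All the distances are bounded by one, so their expectations converge as claimed. □
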